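# MINIMAX ESTIMATION OF THE SIZE AND POWER OF MAXIMUM SCORE TESTS UNDER HETEROGENEOUS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In large-scale partially functional linear models, a subset of predictors is tested through the maximum of $h$ scores, and a multiplier bootstrap estimates the null distribution and the power function. We determine how accurately any method can estimate these objects, given the design and the nuisance part of the regression. We assume that the score weights are bounded, that any four of them are uniformly nondegenerate, that the errors are independent and sub-Gaussian with variances bounded below, and that $n\le h\le e^{cn}$. For the null distribution, and for the power at a prescribed alternative, the minimax error in the least favorable design has order $\min(1,n^{-1/2}\log h)$. For the entire power function, this rate persists under identically distributed errors, but becomes $\min(1,n^{-1/2}\log^{3/2}h)$ under heterogeneous errors. The main upper bound applies to general sums of independent vectors under the corresponding envelope and nondegeneracy conditions. It shows that a bootstrap matching three moments is consistent when $\log h=o(n^{1/2})$, beyond the range of Gaussian approximation, even if the scores are strongly dependent. We also give conditions under which the nuisance part may be estimated.

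**Key words and phrases:** Heterogeneous errors, high dimensions, minimax rate, multiplier bootstrap, power function.

## 1. Introduction

The partially functional linear model relates a scalar response to curves $X_{i1},\dots,X_{ip_n}$ and a vector $Z_i\in\mathbb R^{d_n}$ through

$$Y_i=\sum_{j=1}^{p_n}\int_T X_{ij}(t)\beta_j(t)\,dt+Z_i^\top\gamma+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Kong et al. (2016) study estimation with many scalar covariates, and Xue and Yao (2021) study testing with many curves. Xue and Yao (2024) let both dimensions grow exponentially and allow each error to have its own distribution. They test an arbitrary subset of predictors by the maximum of $h$ scores, and estimate both the critical value and the power function by a Gaussian multiplier bootstrap. Their conditions require $\log h=o(n^{1/9})$.

Their work raises two questions. For which $h$ can the null distribution and the power be estimated at all? Does heterogeneity of the errors make this harder?

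Most of the relevant theory concerns Gaussian approximation. The range $\log h=o(n^{1/7})$ of Chernozhukov, Chetverikov and Kato (2013) was extended to $o(n^{1/5})$ by Deng and Zhang (2020), who use third-moment matching, and by Chernozhukov et al. (2022). The exponent $1/3$ was reached under nondegeneracy conditions by Chernozhukov, Chetverikov and Koike (2023) and Fang et al. (2023). Chernozhukov et al. (2026) obtain sharp Gaussian approximation without covariance restrictions; see also Lopes and Masini (2026). Beyond the exponent $1/3$, Gaussian approximation fails in general (Fang and Koike (2021)).

Larger dimensions have been handled in other ways. Fan, Hall and Yao (2007) and Liu and Shao (2014) reach $\log h=o(n^{1/2})$ by calibrating each coordinate separately, but their exact error rates require independence or sparse dependence. Deng (2020) obtains conservative coverage by inflating the critical value. To our knowledge, neither consistency of the joint bootstrap up to the exponent $1/2$ under general dependence, nor the minimax accuracy over all estimators, has been established.

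We answer both questions when the weights are bounded, any four of them are nondegenerate, and the errors are sub-Gaussian with variances bounded below. Write $L=\log(nh)$. For $n\le h\le e^{cn}$, the minimax rates in the least favorable design are as follows, each capped at one.

| Target | i.i.d. errors | Heterogeneous errors |
|---|---|---|
| Null distribution, or power at one alternative | $L/\sqrt n$ | $L/\sqrt n$ |
| Power at all alternatives simultaneously | $L/\sqrt n$ | $L^{3/2}/\sqrt n$ |

The main difficulty is that, when $n^{1/3}\ll L\ll n^{1/2}$, neither the statistic nor its bootstrap version need be close to a Gaussian maximum. Moreover, the usual soft maximum with parameter $\lambda$ has worst-case error $L/\lambda$, which is too large. We show that, for non-Gaussian sums, its weights concentrate on a single coordinate once $\lambda\gg\sqrt L$. This removes a factor $L$ from the smoothing error.

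Several other ingredients are borrowed. Third-moment multipliers go back to Liu (1988) and Mammen (1993), and versions with a Gaussian component appear in Deng and Zhang (2020). Lemma 1 localizes the normal-cone arguments of Nazarov (2003) and Fang et al. (2023). Lemma 2 adapts the Gaussian integration-by-parts calculation for soft maxima (Chatterjee (2005)). Smoothing by the summands already replaced is a classical device, used in high dimensions by Lopes (2022).

Section 2 introduces the bootstrap and gives its error bounds. Section 3 contains the minimax theorem, and Section 4 treats estimated nuisance parameters. Appendix A lists the conditions, Appendix B proves the auxiliary lemmas, and Appendix C proves the main results.

## 2. Bootstrap Approximation Using Third-Moment Multipliers

Write (1.1) as $Y_i=m_i+\nu_i+\epsilon_i$, where $m_i$ is the contribution of the tested predictors and $\nu_i$ is that of the others. Retaining finitely many basis scores from each tested curve, together with the tested scalar covariates, gives $h$ variables. From the predictors one computes weights $u_i\in\mathbb R^h$, typically the residuals of these standardized variables on the nuisance predictors. Let $u$ be the matrix with rows $u_i^\top$.

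We condition on the predictors. If $\nu$ is known, the statistic for testing $m=0$ is $\|S+\mu\|_\infty$, where

$$S=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad \xi_i=u_i\epsilon_i,\qquad \mu=n^{-1/2}u^\top m .$$

The results of this section do not use the product form of $\xi_i$. They hold for any independent centered vectors in $\mathbb R^h$, $h\ge4$. Condition (A1) says that $\|\xi_i\|_\infty$ is sub-Gaussian with parameter $B\ge2$. Condition (A2) says that every $4\times4$ principal submatrix of $\operatorname{cov}(S)$ has eigenvalues at least $B^{-2}$. The full covariance may be singular and may have arbitrarily large leading eigenvalues. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $(\xi_i)$ and $(\xi_i')$ both satisfy* (A1)–(A2)*, and let $S$ and $S'$ be their normalized sums. If $\xi_i$ and $\xi_i'$ have the same mixed moments up to order three for each $i$, then*

$$\sup_A|P(S\in A)-P(S'\in A)|\le B^C\,L/\sqrt n,$$

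*where $A$ ranges over the rectangles in $\mathbb R^h$.*

This suggests multipliers that preserve three moments. Let $g_i$ be standard normal. Let $\zeta_i$ be the centered variable with the two values $1\pm\sqrt{3/2}$, so that $E\zeta_i^2=1/2$ and $E\zeta_i^3=1$. Take all these variables independent of one another and of the data, and put

$$e_i=g_i/\sqrt2+\zeta_i,\qquad S^*=n^{-1/2}\sum_{i=1}^n e_i\xi_i. \tag{2.1}$$

Then $Ee_i=0$ and $Ee_i^2=Ee_i^3=1$. We write $P^*$ for probability given the data.

**Theorem 2.** *Under* (A1)–(A2)*, the following hold.*

1) *For every fixed $\mu\in\mathbb R^h$,*
$$E\sup_t\big|P^*(\|S^*+\mu\|_\infty\le t)-P(\|S+\mu\|_\infty\le t)\big|\le B^C\,L/\sqrt n .$$

2) *Over all rectangles,*
$$E\sup_A|P^*(S^*\in A)-P(S\in A)|\le B^C\,L^{3/2}/\sqrt n .$$

*If $B$ is fixed and $L^2=o(n)$, the left side in* 1) *still tends to zero when* (A2) *is assumed only for $2\times2$ submatrices.*

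Thus, for bounded summands, consistency up to $\log h=o(n^{1/2})$ needs only variances bounded below and correlations bounded away from $\pm1$.

## 3. Minimax Estimation of the Power Function

The rejection probability at the alternative $m\in\mathbb R^n$ and the critical value $t$ is

$$\Pi(m,t)=P\{\|n^{-1/2}u^\top(\epsilon+m)\|_\infty>t\}.$$

It is natural to allow every $m\in\mathbb R^n$. If the $n$ observed curves of one tested predictor are linearly independent, each such $m$ is produced by some regression function.

Let $\mathcal U$ be the class of bounded, nondegenerate weight matrices in (A3). Let $\mathcal P_{\rm het}$ be the class of independent sub-Gaussian errors in (A4), and let $\mathcal P_{\rm iid}$ be its identically distributed subclass. Estimators may use $u$ and the errors $\epsilon_1,\dots,\epsilon_n$ themselves. The lower bounds therefore also apply when the regression must be estimated. Define

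$$R_{\rm one}(\mathcal P)=\sup_{u\in\mathcal U,\;m}\ \inf_{\hat\Pi}\ \sup_{P\in\mathcal P}E\sup_t|\hat\Pi(t)-\Pi(m,t)|,$$

$$R_{\rm all}(\mathcal P)=\sup_{u\in\mathcal U}\ \inf_{\hat\Pi}\ \sup_{P\in\mathcal P}E\sup_{m,t}|\hat\Pi(m,t)-\Pi(m,t)|.$$

**Theorem 3.** *Fix a sufficiently large $B$ in* (A3)–(A4)*. There is $c>0$ such that, for all large $n$ and $n\le h\le e^{cn}$,*

$$R_{\rm one}(\mathcal P_{\rm iid})\asymp R_{\rm one}(\mathcal P_{\rm het})\asymp R_{\rm all}(\mathcal P_{\rm iid})\asymp\min\Big(1,\frac{L}{\sqrt n}\Big), \tag{3.1}$$

$$R_{\rm all}(\mathcal P_{\rm het})\asymp\min\Big(1,\frac{L^{3/2}}{\sqrt n}\Big). \tag{3.2}$$

*Both lower bounds hold with Gaussian errors, and that in* (3.1) *holds at $m=0$.*

The single bootstrap (2.1) attains both rates for heterogeneous errors. When $n^{1/3}\ll L\ll n^{1/2}$, it estimates the power consistently at any alternative chosen in advance. In the least favorable designs, however, no method can do so at all alternatives at once, although this would be possible with identically distributed errors.

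This separation does not depend on extreme critical values. For $L\le\sqrt n$, the proof uses one critical value, of level $\alpha+o(1)$ for a prescribed $\alpha\in(0,1)$, and alternatives with $\|m\|_\infty=O(L/\sqrt n)$. We do not impose sparsity or smoothness on those alternatives.

## 4. Inference With Estimated Nuisance Parameters

In practice the errors are replaced by residuals. At the true $m$, let $\epsilon+d$ be the residuals used in the statistic, and let $\epsilon+d^*$ be those used in the bootstrap. Set

$$\hat S=n^{-1/2}\sum_i u_i(\epsilon_i+d_i),\qquad \hat S^*=n^{-1/2}\sum_i e_iu_i(\epsilon_i+d_i^*).$$

Let $\hat c(\alpha)$ be the conditional $(1-\alpha)$-quantile of $\|\hat S^*\|_\infty$. Condition (A5) requires $L/\sqrt n$ and two residual errors to be small, and permits $B$ to grow.

**Theorem 4.** *Under* (A3)–(A5)*, for any sequence of vectors $\mu$ determined by the design,*

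$$\sup_t\big|P^*(\|\hat S^*+\mu\|_\infty>t)-P(\|\hat S+\mu\|_\infty>t)\big|\to0$$

*in probability. Moreover, $\sup_{\alpha\in(0,1)}|P\{\|\hat S\|_\infty>\hat c(\alpha)\}-\alpha|\to0$.*

The first statement concerns the power estimate of Xue and Yao (2024), with their Gaussian multipliers replaced by (2.1). Evaluated at $t=\hat c(\alpha)$, it estimates the power in a replication that uses this critical value. The second statement gives asymptotically exact tests and, by inversion, confidence regions.

Unbounded designs can be handled by clipping. Suppose that the nuisance predictors contribute $k$ variables after basis truncation. Let $Q$ project onto the span of their columns, and let $r_i$ be the truncation remainder in $\nu_i$. Standardize each tested column by its empirical root mean square, apply $I-Q$, and clip the entries at $\pm\log n$ to obtain $u$. Use the residuals $(I-Q)(Y-m)$ in both sums.

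**Corollary 1.** *Assume the sub-Gaussian, well-conditioned random design in* (A6)*, and assume* (A4) *conditionally on the design with a fixed constant. If*

$$(\log n)^C\big\{(1+k)L/\sqrt n+(nL\,Er_1^2)^{1/2}\big\}\to0$$

*for a sufficiently large $C$, then the conclusions of Theorem 4 hold in probability over the design.*

For example, after adjusting for a fixed number of scalar covariates, all remaining predictors can be tested when $\log h=o\{n^{1/2}/(\log n)^C\}$. No decay condition on their eigenvalues is needed. If the nuisance set is itself exponentially large, verifying (A5) imposes further restrictions, and we do not claim the exponent $1/2$ in that case.

## Appendix

## A. Conditions

Call a symmetric matrix $V$ *$\kappa$-nondegenerate* if $a^\top Va\ge\kappa\|a\|_2^2$ for every $a$ with at most four nonzero entries. The first two conditions concern general summands.

**(A1)** The $\xi_i$ are independent and centered, and $E\exp(\|\xi_i\|_\infty^2/B^2)\le2$.

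**(A2)** $\Sigma=n^{-1}\sum_iE\xi_i\xi_i^\top$ is $B^{-2}$-nondegenerate.

The next two concern the regression model. They imply (A1)–(A2) for $\xi_i=u_i\epsilon_i$, with $B^2$ in place of $B$.

**(A3)** $|u_{ij}|\le B$, and $u^\top u/n$ is $B^{-2}$-nondegenerate.

**(A4)** The $\epsilon_i$ are independent and centered, with $E\epsilon_i^2\ge B^{-2}$ and $E\exp(\epsilon_i^2/B^2)\le2$.

The last two are used only in Section 4.

**(A5)** For a sufficiently large absolute $C$,
$$B^Cn^{-1/2}\big\{L+\sqrt L\,\|u^\top d\|_\infty+L\|d^*\|_2\big\}\to0\quad\text{in probability.}$$

**(A6)** The predictors are centered and i.i.d. over $i$. The $h+k$ retained variables, scaled to unit variance, have a covariance matrix with eigenvalues bounded away from zero and infinity. These variables are uniformly sub-Gaussian, as are the residuals $U_{ij}$ from the population projections of the tested variables on the nuisance variables.

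Condition (A6) corresponds to (A1.1) and (A2.4) of Xue and Yao (2024).

## B. Auxiliary Lemmas

In the upper bounds, $K,K_1,\dots$ denote numbers of the form $B^C$, and $a\lesssim b$ means $a\le Kb$. We may assume $n\ge KL^2$ for any such $K$, since the bounds are otherwise trivial. A covariance matrix is *regular* if it is $K^{-1}$-nondegenerate and its diagonal entries are at most $K$. For a tensor, $\|\cdot\|_1$ is the sum of the absolute entries.

For $A=\prod_j[a_j,b_j]$, put
$$d_A(s)=\max_j\max(s_j-b_j,\ a_j-s_j).$$
Unbounded rectangles are handled by taking limits.

The distances we bound are lower semicontinuous under weak convergence. We may therefore add an independent $N(0,\varepsilon I)$ vector to every sum and let $\varepsilon\downarrow0$ at the end. This allows us to treat all Gaussian components as nonsingular. Lemma 2 is unaffected, because it is uniform over translations.

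The Bernstein, Efron–Stein, Gaussian Poincaré and Sudakov inequalities are used in their standard forms (Boucheron, Lugosi and Massart (2013)).

**Lemma 1.** *Let $G\sim N(0,V)$, with $V$ regular and nonsingular. Let $A$ have nonempty interior, and put $\psi(x)=P(G+x\in A)$. For $1\le k\le4$,*

$$\|\nabla^k\psi(x)\|_1\lesssim L^{k/2}\big[P\{0<d_A(G+x)\le L^{-1/2}\}+n^{-10}\big].$$

*The same bound holds if one of the $k$ derivatives is taken in $t$ along the rectangles $\prod_j[a_j-t,b_j+t]$.*

*Proof.* A face $f=(J,z)$ consists of an index set $J$ and endpoints $z_j\in\{a_j,b_j\}$, $j\in J$. With $\varphi_V$ the density of $G$, define

$$v_f(x)=\int_{\prod_{l\notin J}[a_l,b_l]}\varphi_V\{(z,w)-x\}\,dw .$$

Thus $v_\emptyset=\psi$. Direct differentiation and the identity $V\nabla\varphi_V(y)=-y\varphi_V(y)$ give

$$\partial_lv_f=v_{f\cup(l,a_l)}-v_{f\cup(l,b_l)}\quad(l\notin J),\qquad \sum_lV_{jl}\partial_lv_f=(z_j-x_j)v_f\quad(j\in J).$$

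Since $\|V_{JJ}^{-1}\|\lesssim1$, the second relation can be solved for the derivatives with indices in $J$.

By induction, $\partial_{j_1}\cdots\partial_{j_k}\psi$ is a sum of terms $p_f(z-x_J)v_f$, over faces with $\{j_1,\dots,j_k\}\subset J$ and $|J|\le k$. Here $p_f$ is a polynomial of degree at most $k-|J|$. Its coefficients are $\lesssim1$, because at each step a face receives terms only from itself and from the at most four faces obtained by deleting one index. Each face is associated with at most $4^k$ index tuples, so

$$\|\nabla^k\psi(x)\|_1\lesssim\sum_{f:\,1\le|J|\le k}(1+\|z-x_J\|_2)^{k-|J|}v_f(x). \tag{B.1}$$

Let $D_j=1$ if $z_j=b_j$, and $D_j=-1$ otherwise. Then
$$\partial_tv_f=-\sum_{j\in J}D_j\partial_jv_f+\sum_{l\notin J}\big(v_{f\cup(l,a_l)}+v_{f\cup(l,b_l)}\big),$$
so (B.1) also covers a derivative in $t$.

The quantity $v_f$ is at most the density of $G_J$ at $z-x_J$. For $K_1$ large, the faces with $\|z-x_J\|_2>K_1\sqrt L$ therefore contribute $\lesssim n^{-10}$ in total.

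For each remaining face, let $D=\operatorname{diag}(D_j)$ and

$$\mathcal C_f=\big\{y+V_{\cdot J}D\theta:\ y\in A,\ y_J=z,\ \theta\in(0,1/(K_2\sqrt L))^J\big\}.$$

In the norm defined by $V^{-1}$, the projection of this point onto $A$ is $y$. The point thus determines $y$, $J$ and $D$, and the sets $\mathcal C_f$ are disjoint. For $K_2$ large, they lie in $\{0<d_A\le L^{-1/2}\}$.

The parametrization of $\mathcal C_f$ has Jacobian $\det V_{JJ}\gtrsim1$. The density of $G+x$ at the point equals its value at $y$ times

$$\exp\{-\theta^\top D(z-x_J)-\theta^\top DV_{JJ}D\theta/2\}\ge e^{-1}.$$

Hence $v_f\lesssim L^{|J|/2}P(G+x\in\mathcal C_f)$. Substituting in (B.1) and using disjointness completes the proof. ∎

Next we define the smoothing. Given endpoints $a,b\in\mathbb R^h$ and $\lambda>0$, put $\ell_0=0$, $\ell_j(s)=s_j-b_j$ and $\ell_{h+j}(s)=a_j-s_j$. Define

$$\Lambda=\sum_{r=1}^{2h}e^{\lambda\ell_r},\qquad \phi=e^{-\Lambda},\qquad \pi_r=\frac{e^{\lambda\ell_r}}{1+\Lambda},\qquad N=1-\sum_{r=0}^{2h}\pi_r^2 .$$

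**Lemma 2.** *Let $W=n^{-1/2}\sum_i\chi_i$, where the $\chi_i$ are independent and centered and $E\exp(\|\chi_i\|_\infty/K)\le2$. Suppose that the $2\times2$ principal submatrices of $\operatorname{cov}(W)$ have eigenvalues at least $1/K$. For $K_1$ large and $0<\lambda\le\sqrt n/K_1$, uniformly in $a,b$,*

$$EN(W)\lesssim\sqrt L/\lambda,\qquad E|1_A(W)-\phi(W)|\lesssim\sqrt L/\lambda . \tag{B.2}$$

*Moreover, for every $\delta>0$,*

$$P\{0<d_A(W)\le\delta\}\lesssim\sqrt L\,(\delta+n^{-1/2}). \tag{B.3}$$

*Proof.* For $x\in\mathbb R^h$, write $\bar x=(0,x,-x)$. Then

$$\frac{d}{dv}\,\bar x^\top\pi(s+vx)=\frac\lambda2\sum_{r\ne r'}(\pi_r\pi_{r'})(s+vx)\,(\bar x_r-\bar x_{r'})^2 .$$

Also, translation by $x$ changes each $\pi_r$ by a factor between $e^{-2\lambda\|x\|_\infty}$ and $e^{2\lambda\|x\|_\infty}$.

Let $x_i=\chi_i/\sqrt n$ and $W_i=W-x_i$. By independence, $E\bar x_i^\top\pi(W_i)=0$. Integrating the derivative over $v\in[0,1]$ gives

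$$E\bar x_i^\top\pi(W)\ge\frac\lambda2\sum_{r\ne r'}E\{(\pi_r\pi_{r'})(W_i)\}\;E\{(\bar x_{ir}-\bar x_{ir'})^2e^{-4\lambda\|x_i\|_\infty}\}.$$

Since $Ee^{4\lambda\|x_i\|_\infty}\le2$, we have $E(\pi_r\pi_{r'})(W_i)\ge\frac12E(\pi_r\pi_{r'})(W)$. For $r\ne r'$ and $K_1$ large,

$$\sum_iE\{(\bar x_{ir}-\bar x_{ir'})^2e^{-4\lambda\|x_i\|_\infty}\}\ge\operatorname{var}(\bar W_r-\bar W_{r'})-16\lambda\sum_iE\|x_i\|_\infty^3\gtrsim1 .$$

Summing over $i$ yields

$$\lambda\,EN(W)\lesssim E\bar W^\top\pi(W)\le E\|W\|_\infty\lesssim\sqrt L,$$

where the last inequality follows by symmetrization.

Now use $N\ge1-\max_r\pi_r$. If $d_A\le0$, the largest weight is $\pi_0$, so $N\ge\Lambda/(1+\Lambda)\ge(1-\phi)/2$. If $d_A>0$, the largest weight is not $\pi_0$, so $N\ge\pi_0\ge\phi$. Thus $|1_A-\phi|\le2N$, which proves (B.2).

If $0<d_A\le1/\lambda$, then $\pi_0<\max_r\pi_r\le e\pi_0$, and so $N\ge1/(1+e)$. Taking $\lambda=\min(1/\delta,\sqrt n/K_1)$ proves (B.3). ∎

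**Lemma 3.** *Let $(\xi_i)$ satisfy* (A1)–(A2)*. Let $\tilde\xi_i=\eta_i+g_iv_i$, where the pairs $(\eta_i,v_i)$ and the standard normals $g_i$ are all independent. Assume that $E\exp(\|\tilde\xi_i\|_\infty/K)\le2$, that $E\exp(\|v_i\|_\infty^2/K)\le2$, and that $n^{-1}\sum_iEv_iv_i^\top$ is regular. If $\tilde\xi_i$ matches the moments of $\xi_i$ up to order three, then its normalized sum $\tilde S$ satisfies*

$$\sup_A|P(S\in A)-P(\tilde S\in A)|\lesssim L/\sqrt n .$$

*Proof.* Take the two arrays independent. Put $\lambda=\sqrt{n/L}/K_1$ and $k_0=\lceil K_2L^2\rceil$, with $K_2$ large.

We first order the indices. Apply the inequality of Hoeffding (1963) for sampling without replacement to a random ordering, with a union bound over $k$ and the $h^2$ entries. This gives an ordering for which $k^{-1}\sum_{i\le k}Ev_iv_i^\top$ is regular for all $k\ge k_0$. By Bernstein's inequality, for each such $k$ the matrix $V_k=k^{-1}\sum_{i\le k}v_iv_i^\top$ is regular with probability at least $1-n^{-2}$.

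By (B.2), replacing $1_A$ with $\phi$ costs $\lesssim L/\sqrt n$ for each of the two sums. Define

$$W_k=n^{-1/2}\Big(\sum_{i<k}\tilde\xi_i+\sum_{i>k}\xi_i\Big),\qquad M_k=\sup_x\|\nabla^4E\phi(W_k+x)\|_1 .$$

Replace the summands one at a time. Taylor's formula and moment matching give

$$|E\phi(S)-E\phi(\tilde S)|\lesssim n^{-2}\sum_{k=1}^nM_k. \tag{B.4}$$

The covariance of $W_k$ differs entrywise from $\Sigma$ by $\lesssim1/n$, so Lemma 2 applies to $W_k$. We bound $M_k$ in two ways.

First, $\|\nabla^j\Lambda\|_1\le\lambda^j\Lambda$, and therefore

$$\|\nabla^4\phi\|_1\le C\lambda^4(\Lambda+\Lambda^4)e^{-\Lambda}\le C\lambda^4\pi_0(1-\pi_0)\le C\lambda^4N .$$

By (B.2), for every $k$,

$$M_k\lesssim\lambda^3\sqrt L. \tag{B.5}$$

Second, let $k>k_0$ and $\tau=(k-1)/n$. If $\Gamma_r$ are independent standard Gumbel variables, then
$$\phi(s)=P\{\Gamma_r\le-\lambda\ell_r(s)\text{ for all }r\ge1\}.$$
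Thus $\phi$ is a mixture of indicators of rectangles.

Given everything except $g_1,\dots,g_{k-1}$, the vector $W_k$ is Gaussian with covariance $\tau V_{k-1}$. When $V_{k-1}$ is regular, apply Lemma 1 after rescaling by $\sqrt\tau$. Otherwise, use $\|\nabla^4\phi\|_1\le C\lambda^4$. Averaging over the conditioning variables gives

$$M_k\lesssim\frac{L^2}{\tau^2}\Big[\sup_AP\{0<d_A(W_k)\le\sqrt{\tau/L}\}+n^{-10}\Big]+\frac{\lambda^4}{n^2}\lesssim L^2\tau^{-3/2}.$$

The last step uses (B.3) and $\tau\ge L/n$.

Use (B.5) for $k\le k_0$ and the second bound for $k>k_0$. The right side of (B.4) is then

$$\lesssim\frac{k_0\lambda^3\sqrt L}{n^2}+\frac{L^2}{\sqrt n}\sum_{k\ge k_0}k^{-3/2}\lesssim\frac L{\sqrt n}.\qquad∎$$

The last lemma supplies the designs for the lower bounds.

**Lemma 4.** *For large $n_0$ and $p$ with $p\le e^{cn_0}$, there is $w\in\{-1,1\}^{n_0\times p}$ with the following properties. Its columns satisfy $|w_j^\top w_l|\le n_0/8$ for $j\ne l$. For $\epsilon\sim N(0,I)$, both $\max_jw_j^\top\epsilon/\sqrt{n_0}$ and $\max_j|w_j^\top\epsilon|/\sqrt{n_0}$ have mean of order $\sqrt{\log p}$ and variance at most $C\{1/\log p+(\log p)/n_0\}$.*

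*Proof.* Choose independent uniform signs, and let $M$ be either maximum. Talagrand (1994) proves that a function $f$ of independent uniform signs satisfies

$$\operatorname{var}f\le C\sum_a\frac{\|\Delta_af\|_2^2}{1+\log(\|\Delta_af\|_2/\|\Delta_af\|_1)},$$

where $\Delta_af$ is the change on flipping sign $a$, and the norms are $L^2$ and $L^1$ norms.

Given $\epsilon$, flipping $w_{ij}$ changes $M$ by at most $2|\epsilon_i|/\sqrt{n_0}$. It changes $M$ only if column $j$ is the unique maximizer before or after the flip, which has probability at most $2/p$. Therefore
$$\operatorname{var}(M\mid\epsilon)\le C\|\epsilon\|_2^2/(n_0\log p).$$

The function $E(M\mid\epsilon)$ is a seminorm of $\epsilon$, bounded by $\{2\log(2p)/n_0\}^{1/2}\|\epsilon\|_2$. By the Gaussian Poincaré inequality, its variance is at most $2\log(2p)/n_0$.

Since $E\operatorname{var}(M\mid w)\le\operatorname{var}M$, Markov's inequality gives both variance bounds for at least half of all $w$. Hoeffding's inequality gives the bound on inner products with probability tending to one. For such $w$, the order of the means follows from Sudakov's inequality and the Gaussian maximal inequality. ∎

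## C. Proofs of the Main Results

### C.1. Proof of Theorem 1

Take $\tilde\xi_i=e_i\xi_i$, so that $\eta_i=\zeta_i\xi_i$ and $v_i=\xi_i/\sqrt2$. This array matches three moments of both $(\xi_i)$ and $(\xi_i')$. Apply Lemma 3 twice. ∎

The first of these applications also shows that, unconditionally,

$$\sup_A|P(S^*\in A)-P(S\in A)|\lesssim L/\sqrt n. \tag{C.1}$$

### C.2. Proof of Theorem 2

Let $\hat\Sigma=n^{-1}\sum_i\xi_i\xi_i^\top$. Let $\mathcal E$ be the event that $\hat\Sigma$ is regular, and let $\mathcal E_i$ be the same event with the $i$th summand omitted. By Bernstein's inequality, each has probability at least $1-n^{-10}$.

*Part 1).* Put $\hat F(t)=P^*(\|S^*+\mu\|_\infty\le t)$. In view of (C.1), it suffices to bound $E\sup_t|\hat F(t)-E\hat F(t)|$.

We may restrict $t$ to $I=(0,\infty)\cap[\|\mu\|_\infty-n,\|\mu\|_\infty+n]$, because $P(\|S^*\|_\infty\ge n)\lesssim\sqrt L/n$. We may also replace $\hat F$ by $\tilde F=1_{\mathcal E}\hat F$.

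Define $S_i^*$ and $\hat F_i$ by omitting the $i$th summand, and put $\tilde F_i=1_{\mathcal E_i}\hat F_i$. On $\mathcal E_i$, the vector $S_i^*$ has a Gaussian component with regular covariance. Expand $\hat F-\hat F_i$ to second order in $e_i\xi_i/\sqrt n$. The linear term vanishes, since $Ee_i=0$. Lemma 1 then gives

$$|\hat F(t)-\hat F_i(t)|+L^{-1/2}|\hat F'(t)-\hat F_i'(t)|\lesssim\frac Ln\,\|\xi_i\|_\infty^2\{\rho_i(t)+n^{-10}\},$$

where

$$\rho_i(t)=\int_0^1E^*\Big[e_i^2\,1\big\{t<\|S_i^*+ve_i\xi_i/\sqrt n+\mu\|_\infty\le t+L^{-1/2}\big\}\Big]dv .$$

Note that $0\le\rho_i\le1$ and $\int\rho_i(t)\,dt\le L^{-1/2}$. Outside $\mathcal E\cap\mathcal E_i$, we use the facts that $\tilde F$ and $\tilde F_i$ are bounded by one and, by Lemma 1, have derivatives $\lesssim\sqrt L$.

Let $H=\tilde F-E\tilde F$. Since $\tilde F_i$ does not depend on $\xi_i$, the Efron–Stein inequality gives

$$EH(t)^2+L^{-1}EH'(t)^2\lesssim\frac{L^2}{n^2}\sum_iE\{\|\xi_i\|_\infty^4\rho_i(t)\}+n^{-9}. \tag{C.2}$$

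For any $t_0\in I$,

$$\sup_IH^2\le H(t_0)^2+\sqrt L\int_I\big(H^2+L^{-1}H'^2\big).$$

Taking expectations and integrating (C.2) gives $E\sup_IH^2\lesssim L^2/n$. This proves 1).

*Part 2).* Work on $\mathcal E$, given the data. Keep the Gaussian component of $S^*$, and replace the $\zeta_i$ one at a time by $N(0,1/2)$ variables. By Lemma 1 with $k=3$, the distance over rectangles between $S^*$ and $N(0,\hat\Sigma)$ is
$$\lesssim L^{3/2}n^{-3/2}\sum_i\|\xi_i\|_\infty^3 .$$

Every matrix on the segment from $\Sigma$ to $\hat\Sigma$ is regular. Along this segment, the derivative of a Gaussian rectangle probability is $\frac12\langle\hat\Sigma-\Sigma,\nabla^2\psi(0)\rangle$. By Lemma 1, its size is $\lesssim L\|\hat\Sigma-\Sigma\|_{\max}$. Symmetrization gives $E\|\hat\Sigma-\Sigma\|_{\max}\lesssim\sqrt{L/n}$. Therefore

$$E\sup_A|P^*(S^*\in A)-P\{N(0,\Sigma)\in A\}|\lesssim L^{3/2}/\sqrt n .$$

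By averaging and (C.1), the same bound holds between $S$ and $N(0,\Sigma)$. This proves 2).

*Pairwise nondegeneracy.* Lemma 2, and Lemma 1 for $k\le2$, involve only $2\times2$ submatrices. Take $\lambda=n^{1/4}$ and use (B.5) for every term of (B.4). This gives (C.1) with the bound $\sqrt L\,n^{-1/4}$.

The bound on $EH(t)^2$ in (C.2) remains valid. Hence $\sup_tE|\hat F(t)-F(t)|\to0$, where $F$ is the distribution function of $\|S+\mu\|_\infty$. The largest jump of $F$ tends to zero by (B.3). Monotonicity and a finite grid of quantiles of $F$ now give uniform convergence. ∎

### C.3. Proof of Theorem 3

**Upper bounds.** Theorem 2 gives all the upper bounds except the one for $R_{\rm all}(\mathcal P_{\rm iid})$.

Let $\sigma^2=E\epsilon_1^2$ and $\kappa=E\epsilon_1^3$. Let $\mathcal L(\sigma^2,\kappa)$ be the convolution of $N(0,\sigma^2/2)$ with the centered two-point law having variance $\sigma^2/2$ and third moment $\kappa$. Apply Lemma 3 with $v_i=\sigma u_i/\sqrt2$. It shows that replacing the error law by $\mathcal L(\sigma^2,\kappa)$ changes $\Pi$ uniformly by $\lesssim L/\sqrt n$.

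Let $\hat\sigma^2$ and $\hat\kappa$ be the sample moments, projected onto compact intervals determined by (A4), with $\hat\sigma^2\ge B^{-2}$. Define $\hat\Pi$ as the power function under $\mathcal L(\hat\sigma^2,\hat\kappa)$.

Both laws contain a Gaussian component of variance $1/(2B^2)$. Keep this component, and replace the remaining parts one at a time. By Lemma 1, the two power functions differ uniformly by

$$\lesssim L|\hat\sigma^2-\sigma^2|+L^{3/2}n^{-1/2}|\hat\kappa-\kappa|+L^2/n .$$

This has expectation $\lesssim L/\sqrt n$ when $L^2\le n$.

**Lower bound in (3.1).** Take $u=w$ from Lemma 4, with $n_0=n$ and $p=h$. Under standard normal errors, let $T=\|u^\top\epsilon\|_\infty/\sqrt n$. With probability at least $1/2$, $T$ lies in an interval of length $C(1/L+L/n)^{1/2}$ whose left endpoint is at least $c\sqrt L$.

Put $\eta=1/(10\sqrt n)$. This interval is covered by at most $C(1+\sqrt n/L)$ intervals of the form $(t,(1+\eta)t]$. One of them has probability at least $c\min(1,L/\sqrt n)$. The Kolmogorov distance between $T$ and $(1+\eta)T$ is at least this large.

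These are the null statistics under the error laws $N(0,I)$ and $N\{0,(1+\eta)^2I\}$, whose Kullback–Leibler divergence is at most $2n\eta^2=1/50$. Le Cam's two-point argument gives the lower bound for $R_{\rm one}(\mathcal P_{\rm iid})$. This is the smallest of the four risks.

**Lower bound in (3.2).** By the preceding bound, we may assume $L\le\sqrt n$. We construct many groups of scores. One unknown group has slightly inflated variance, and each group can be singled out by an alternative.

*Step 1: the design.* Let $n_0=\lfloor n/4\rfloor$ and $p=\lfloor\sqrt h/2\rfloor$, so that $\log p\asymp L$. Take $w$ from Lemma 4. Divide the rows into $n_0$ pairs, $n_0$ label rows and $n_0$ calibration rows. Any leftover rows receive weight zero.

For each group $g\le p$, draw independent uniform sign vectors $s_g,s_g'\in\{-1,1\}^{n_0}$. In pair $i$, group $g$ selects the first row if $s_{gi}=1$, and the second row otherwise. For $j\le p$, column $(g,j)$ has

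- entry $s_{gi}'w_{ij}$ in the selected row of pair $i$;
- the vector $L^{-1/2}s_g$ in the label rows;
- zeros elsewhere.

The other $h-p^2$ columns are supported on the calibration rows. There they equal $C_0$ times a matrix from Lemma 4, where $C_0$ is a large constant.

With probability tending to one, $|s_g^\top s_{g'}|\le n_0/8$ for all $g\ne g'$, and distinct grouped columns have inner products at most $n_0/8$ in absolute value over the paired rows. The label rows add a positive semidefinite matrix to $u^\top u$. Diagonal dominance therefore gives (A3) for a large fixed $B$.

*Step 2: indistinguishable errors.* Under $P_0$, all errors are standard normal. Under $P_g$, the errors are independent centered normals. The rows selected by $g$ have variance $1+\eta$, their partners have variance $1-\eta$, and the others have variance one. Take $\eta^2=c_1L/n$, with $c_1$ small.

For centered normal densities indexed by their variances,
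$$\int\varphi_{1+a}\varphi_{1+b}/\varphi_1=(1-ab)^{-1/2}.$$
Hence the mixture $\bar P=p^{-1}\sum_gP_g$ satisfies

$$1+\chi^2(\bar P,P_0)=p^{-2}\sum_{g,g'}\prod_{i\le n_0}(1-\eta^2s_{gi}s_{g'i})^{-1}.$$

The mean of this expression over the signs is at most
$$p^{-1}(1-\eta^2)^{-n_0}+(1-\eta^4)^{-n_0}.$$
Since $L^2\le n$, this is below $1.01$ for small $c_1$ and large $n$. We may therefore fix signs for which Step 1 holds and $\chi^2(\bar P,P_0)\le1/25$. The total variation distance is then at most $1/10$.

*Step 3: the maximum within a group.* Under $P_0$, the one-sided maximum of the scores in group $g$ has the law of $M+G$. Here $M$ is $(n_0/n)^{1/2}$ times the one-sided maximum in Lemma 4, and $G\sim N\{0,n_0/(nL)\}$ is the independent contribution of the label rows. Under $P_g$, its law is that of $\sqrt{1+\eta}\,M+G$.

Both $M$ and $G$ have variance at most $C/L$. Thus, with probability at least $1/2$, we have $M\ge c\sqrt L$ and $|M+G-EM|\le C/\sqrt L$. On this event, rescaling $M$ increases the sum by at least $c\eta\sqrt L$.

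Partition the range of $M+G$ on this event into intervals of that length. For the right endpoint $y\in[c\sqrt L,3\sqrt L]$ of one of them,

$$P(M+G\le y)-P(\sqrt{1+\eta}\,M+G\le y)\ge c\min(1,\eta L)-n^{-2}. \tag{C.3}$$

The last term accounts for crossings in the opposite direction. These require $M<0$ and $G>y$, and so have probability at most $e^{-cL^2}$.

*Step 4: an alternative that isolates the group.* Fix $\alpha\in(0,1)$, and let $t$ be the $(1-\alpha)$-quantile of the null statistic under $P_0$. Let $T_0$ be the largest absolute calibration score. By Lemma 4, we have $6\sqrt L\le t\le C\sqrt L$ for large $C_0$ and $n$. Also $P(T_0\le t)\ge1-\alpha$.

The variable $T_0$ is independent of the grouped scores, and has the same law under every hypothesis. Under each hypothesis, all grouped scores have absolute value at most $3\sqrt L$, except with probability $n^{-2}$. In particular, $t$ has level $\alpha+O(n^{-2})$ under every $P_g$.

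Put $b=t-y\in[0,t]$. Let $m_g$ equal $b\sqrt{nL}\,s_g/n_0$ on the label rows, and zero elsewhere. Then $\|m_g\|_\infty=O(L/\sqrt n)$.

This alternative shifts the scores of group $g$ by $b$. It shifts those of every other group by at most $b/8$ in absolute value, and leaves $T_0$ unchanged. Outside the exceptional event, the test therefore accepts exactly when $T_0\le t$ and the unshifted one-sided maximum in group $g$ is at most $y$. By (C.3),

$$|\Pi_{P_g}(m_g,t)-\Pi_{P_0}(m_g,t)|\ge\Delta:=c\min(1,L^{3/2}/\sqrt n)\qquad\text{for all }g.$$

Given an estimator $\hat\Pi$, reject $P_0$ when
$$\max_g|\hat\Pi(m_g,t)-\Pi_{P_0}(m_g,t)|\ge\Delta/2 .$$
This decision is correct whenever the uniform error of $\hat\Pi$ is below $\Delta/2$. By Step 2, its error probabilities under $P_0$ and $\bar P$ sum to at least $9/10$. The maximal risk of $\hat\Pi$ is thus at least $\Delta/5$. ∎

### C.4. Proof of Theorem 4

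We have $\|\hat S-S\|_\infty=n^{-1/2}\|u^\top d\|_\infty$. Because the multipliers are sub-Gaussian,
$$E^*\|\hat S^*-S^*\|_\infty\lesssim\sqrt{L/n}\,\|d^*\|_2 .$$

By (A5), there is a deterministic sequence $\delta_n$ such that both quantities are $o_P(\delta_n)$ and $K\sqrt L(\delta_n+n^{-1/2})\to0$, where $K$ is the constant in (B.3). Shift the threshold by $\pm\delta_n$, and apply (B.3) and Theorem 2. This gives the first assertion.

For the second, take $\mu=0$. Let $F$ be the distribution function of $\hat T=\|\hat S\|_\infty$, and let $\hat F$ be its bootstrap estimate. The largest jump of $F$ tends to zero, by the same argument.

On the event $\sup_t|\hat F(t)-F(t)|\le\eta$, rejection implies $F(\hat T-)\ge1-\alpha-\eta$, and acceptance implies $F(\hat T-)\le1-\alpha+\eta$. The rejection probability is therefore within $\eta+o(1)$ of $\alpha$, uniformly in $\alpha$. Let $\eta\downarrow0$. ∎

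### C.5. Proof of Corollary 1

Write $U_j$ and $u_{\cdot j}$ for the columns of population residuals and weights. The following statements hold with probability tending to one, with constants depending only on (A4) and (A6).

By Bernstein's inequality, all sample second moments of the variables in (A6) are within $O(\sqrt{L/n})$ of their means. Since $k\sqrt{L/n}\to0$, the nuisance Gram matrix is well conditioned. It follows that $\max_j\|QU_j\|_2^2=O(kL)$.

Before clipping, the $j$th weight column is $c_j(I-Q)U_j$, where the standardizing factors $c_j$ tend to one uniformly. For a small constant $c>0$ and large $n$,
$$E\exp\{c(|U_{ij}|-\tfrac12\log n)_+^2\}\le1+1/n .$$
Markov's inequality and a union bound give $\max_j\sum_i(|U_{ij}|-\frac12\log n)_+^2=O(L)$. Consequently,

$$\max_j\|u_{\cdot j}-c_j(I-Q)U_j\|_2^2=O\{(1+k)L\}.$$

Hence $\max_j\|Qu_{\cdot j}\|_2^2=O\{(1+k)L\}$ and $\max_j\|u_{\cdot j}-U_j\|_2^2=o(n)$. The covariance of the $U_{ij}$ is a Schur complement of a well-conditioned matrix. Thus (A3) holds with $B=\log n$.

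Finally, $d=d^*=-Q\epsilon+(I-Q)r$ and $E\|Q\epsilon\|_2^2=O(k)$. The Cauchy–Schwarz inequality gives

$$\|u^\top d\|_\infty=O_P\big\{(1+k)\sqrt L+n(\log n)(Er_1^2)^{1/2}\big\},\qquad \|d^*\|_2=O_P\big\{\sqrt k+(nEr_1^2)^{1/2}\big\}.$$

These bounds imply (A5). Apply Theorem 4 conditionally on the design. ∎
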